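# The Shorter Path: An Elementary Last-Iterate Lower Bound for Zero-Sum Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the policies played in an unknown zero-sum matrix game can approach equilibrium under bandit feedback. Fiegel et al. (2025) proved that, when the max-player's actions are unobserved, the $L^p$ norm of the exploitability gap cannot be guaranteed to decay faster than $t^{-1/(2+p)}$, for $p\in(0,2]$. We give a short proof that uses no information theory. Perturbing a game in two opposite directions multiplies the probability of each observation by $1+u$ and by $1-u$, and the bound comes from the identity $(1+u)(1-u)=1-u^2$. The proof keeps the original games and assumptions, improves the constant from $1/118$ to $1/20$, and lets the round from which the rate holds depend on the game.

## 1. Introduction

A *zero-sum matrix game* is a one-move contest in which one player pays what the other earns. It has an equilibrium in mixed policies (von Neumann, 1928). Players who do not know the matrix can look for one by playing repeatedly. Under *bandit feedback*, each round shows them a single noisy payoff.

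Regret minimization brings the average policies to equilibrium at rate $\tilde{\mathcal O}(t^{-1/2})$ (Neu, 2015). *Last-iterate convergence* asks for a guarantee on the policies actually played. These policies must then be nearly optimal and informative at the same time.

The main theorem of Fiegel et al. (2025, Theorem 5.1) shows that the two demands conflict. On a family of $2\times2$ games, with the max-player's actions unobserved, it gives a lower bound of $\Omega(t^{-1/(2+p)})$ in $L^p$ for $p\in(0,2]$.

To our knowledge, theirs is the only proof of this result. It selects an alternative game according to the algorithm's behaviour and expands the Kullback–Leibler divergence between two laws of the history by the chain rule. It then bounds each term by a reverse Pinsker inequality and returns to probabilities by Pinsker's inequality.

This leads to our question: *Can the full lower bound be read directly from the probability of a single history?*

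## 2. Contributions

- We derive the lower bound from one inequality that holds for every history, by taking its expectation once. No divergence, chain rule, Pinsker-type inequality or concentration bound is used.
- We obtain the constant $4^{-1/p}/20$ in place of $4^{-1/p}/118$, for the same games, learning sequences and range of $p$.
- We show that the rate fails infinitely often on a fixed game. The hard games of the original proof change with the horizon, so that proof, as written, treats guarantees that start at a round common to all games. Our extension takes one application of Baire's theorem.

Table 1 compares the two proofs.

| Proof | Comparison of the games | Constant | Starting round |
|---|---|---|---|
| Fiegel et al. (2025) | KL chain rule, reverse Pinsker, Pinsker | $4^{-1/p}/118$ | common to all games |
| This paper | $(1+u)(1-u)=1-u^2$, AM–GM | $4^{-1/p}/20$ | may depend on the game |

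*Table 1. Two proofs of the $\Omega(t^{-1/(2+p)})$ lower bound, $p\in(0,2]$.*

## 3. Related works

**Learning in games.** Under bandit feedback, the high-probability last-iterate rate $\tilde{\mathcal O}(t^{-1/8})$ of Cai et al. (2023) was improved to $\tilde{\mathcal O}(t^{-1/5})$ by Cai et al. (2025) and to $\tilde{\mathcal O}(t^{-1/4})$ by Fiegel et al. (2026). When both actions are public, $\tilde{\mathcal O}(t^{-1/2})$ is attainable (Hait et al., 2026; Zhang, 2026).

The closest work is Fiegel et al. (2025). We take from it the family of games, the use of a reference game with two neighbours, and the observation that a nearly optimal max-player hides the unknown parameter. The last idea parallels the uninformative prices of Broder & Rusmevichientong (2012). The original proof compares the reference game with one neighbour at a time. Our simplification comes from using both together.

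**Changes of measure.** Direct bounds on likelihood ratios are classical for bandits (Lai & Robbins, 1985). Mannor & Tsitsiklis (2004) obtain factors of the form $1-u^2$ by pairing successes with failures, and control the unpaired outcomes by a deviation inequality. Pairing two games leaves nothing unpaired.

Averaging the densities of two opposite perturbations is also an old device. It proves the Gaussian shift inequality $\gamma(A+h)\ge e^{-|h|^2/2}\gamma(A)$ for symmetric sets $A$, usually credited to Borell (1977). Three equally spaced test points appear in minimax estimation, for instance in Merhav (2024). Our contribution is the application of this symmetrization to the adaptive histories of a game.

## 4. Setting

We use the model of Fiegel et al. (2025).

**Zero-sum matrix game.** When the min-player picks $a$ and the max-player picks $b$, the former pays the latter a random loss in $[0,1]$ with mean $L(a,b)$. We extend $L$ bilinearly to mixed policies. The *exploitability gap* of a profile $(\mu,\nu)$ is
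$$EG(\mu,\nu)=\max_b L(\mu,b)-\min_a L(a,\nu)\in[0,1].$$

**Sequential learning with bandit feedback.** In round $t\ge1$, the players hold policies $\mu^t$ and $\nu^t$. Given the past, the actions $a^t\sim\mu^t$ and $b^t\sim\nu^t$ are drawn independently, and a loss $\ell^t$ is drawn from the law attached to $(a^t,b^t)$. All other randomness of the players is collected in a seed $\omega$, which may be shared and whose law does not depend on the game.

**Unobserved actions.** A learning sequence $(\mu^t,\nu^t)$ *does not observe the max-player's actions* if each profile $(\mu^t,\nu^t)$ is a measurable function, the same in every game, of the *history*
$$z^{t-1}=(\omega,a^1,\ell^1,\dots,a^{t-1},\ell^{t-1}).$$

**Last-iterate convergence.** Write $\|X\|_p=\mathbb E[|X|^p]^{1/p}$. A learning sequence has $L^p$ last-iterate rate $f$ in a game if $\|EG(\mu^t,\nu^t)\|_p\le f^t$ for every $t$. It has this rate *asymptotically* if the inequality holds from some starting round on.

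## 5. Lower bound

For $\theta\in I=[-1/12,1/12]$, consider the games of Fiegel et al. (2025),
$$M^\theta=\begin{bmatrix}\mathcal B(2/3-\theta)&\mathcal B(1/3+\theta)\\ \mathcal B(1/3)&\mathcal B(2/3)\end{bmatrix},$$
whose entries are Bernoulli laws and whose rows belong to the min-player.

A profile with a small gap in $M^\theta$ has two properties. Its bias $y=\nu(1)-\nu(2)$ is small. Also, if its gap is well below $\epsilon$, then it has a gap of order at least $\epsilon$ in *both* neighbours $M^{\theta\pm\epsilon}$. It is therefore enough that each history remain likely under one of the neighbours, and it does not matter which.

Moving from $\theta$ to $\theta\pm\epsilon$ multiplies the probability of the $t$-th observed loss by $1\pm u_t$, where $|u_t|\le4\epsilon|y^t|$. The two likelihood ratios of a history thus have product $\prod_t(1-u_t^2)$. They cannot both be small unless $\epsilon^2\sum_t(y^t)^2$ is at least of constant order, and fast convergence prevents this.

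Appendix A carries out the computation, which gives the following result.

**Theorem 5.1.** *Let $p\in(0,2]$, and fix a learning sequence that does not observe the max-player's actions. For a dense set of $\theta\in I$, play in $M^\theta$ satisfies*
$$\|EG(\mu^t,\nu^t)\|_p>\frac{4^{-1/p}}{20}\,t^{-\frac1{2+p}}\quad\text{for infinitely many }t.$$

In particular, no such sequence has rate $\frac{4^{-1/p}}{118}t^{-1/(2+p)}$ in all the games $M^\theta$, even asymptotically. This is Theorem 5.1 of Fiegel et al. (2025), whether or not the starting round is allowed to depend on the game.

**Remark 5.2.** The observation assumption is exactly the one used in the original proof. Both policies may depend on the seed, the min-player's past actions and the past losses. Neither may depend directly on the past actions $b^t$, and this includes the max-player's own policy.

**The $p>2$ case.** Since $\|\cdot\|_p\ge\|\cdot\|_2$ for $p\ge2$, the case $p=2$ covers all larger exponents. The original constant here is $1/236$.

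**Corollary 5.3.** *Let $p\in(2,\infty]$. Under the same observation assumption, for a dense set of $\theta\in I$, play in $M^\theta$ satisfies $\|EG(\mu^t,\nu^t)\|_p>\frac1{40}t^{-1/4}$ for infinitely many $t$.*

## 6. Conclusion

We reproved the last-iterate lower bound by comparing a game with two opposite perturbations at once. The first-order terms cancel on every history, and the remaining quadratic term is controlled by the assumed rate.

The argument does not address the following questions.

**Private observations:** What lower bound holds when each player may use its own sampled actions, and may try to signal through its play?

**Larger games:** Can opposite perturbations of many entries give the sharp dependence on the number of actions?

## Impact statement

This work simplifies the proof of a mathematical result, and we foresee no direct societal effect.

## Appendix A. Lower bound

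**Theorem 5.1 (restated).** *Let $p\in(0,2]$, and fix a learning sequence that does not observe the max-player's actions. For a dense set of $\theta\in I$, play in $M^\theta$ satisfies $\|EG(\mu^t,\nu^t)\|_p>\frac{4^{-1/p}}{20}t^{-1/(2+p)}$ for infinitely many $t$.*

*Proof.*

**Notations.** A subscript $\theta$ refers to the game $M^\theta$. Put $r_t=\frac1{20}t^{-1/(2+p)}$ and
$$S_n=\Big\{\theta\in I:\ \mathbb E_\theta\big[(EG_\theta(\mu^t,\nu^t)/r_t)^p\big]\le\tfrac14\ \text{ for all }t\ge n\Big\}.$$
The theorem says that $I\setminus\bigcup_nS_n$ is dense. We first show that no $S_n$ contains a nonempty open interval.

**Two bounds on the exploitability gap.** With $x=\mu(1)$ and $y=\nu(1)-\nu(2)\in[-1,1]$,
$$L_\theta(1,\nu)=\tfrac12+(\tfrac16-\theta)y,\qquad L_\theta(2,\nu)=\tfrac12-\tfrac16y.\tag{1}$$
The two values $L_\theta(\mu,b)$ are $\frac12\pm(kx-\frac16)$, where $k=\frac13-\theta\in[\frac14,\frac5{12}]$. Hence
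$$EG_\theta(\mu,\nu)=\big|kx-\tfrac16\big|+\max\big\{\tfrac16y,\,-(\tfrac16-\theta)y\big\}\ \ge\ \tfrac1{12}|y|.\tag{2}$$
For a second parameter $\theta'\in I$, with $k'=\frac13-\theta'$,
$$\tfrac16|\theta-\theta'|=\big|k'(kx-\tfrac16)-k(k'x-\tfrac16)\big|\le\tfrac5{12}\big(EG_\theta(\mu,\nu)+EG_{\theta'}(\mu,\nu)\big).\tag{3}$$

**Opposite perturbations.** Given $\omega$, the probability in $M^\theta$ of observing $(a^t,\ell^t)_{t<T}$ is
$$\prod_{t<T}\mu^t(a^t)\,q^t_\theta,\qquad q^t_\theta=\begin{cases}L_\theta(a^t,\nu^t)&\text{if }\ell^t=1,\\ 1-L_\theta(a^t,\nu^t)&\text{if }\ell^t=0.\end{cases}\tag{4}$$
For a fixed history, the policies do not depend on $\theta$. By (1), $q^t_\theta$ is then at least $1/4$ and affine in $\theta$, with slope at most $|y^t|$ in absolute value, where $y^t=\nu^t(1)-\nu^t(2)$.

Suppose that $S_n$ contains an open interval around $\theta$. Set $\epsilon=5r_T$, with $T\ge n$ large enough that $\theta\pm\epsilon\in S_n$. Then
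$$q^t_{\theta\pm\epsilon}=q^t_\theta\,(1\pm u_t),\qquad |u_t|\le4\epsilon|y^t|=T^{-\frac1{2+p}}|y^t|\le1.$$
Let $Z_\pm=\prod_{t<T}(1\pm u_t)$. By (4), $\mathbb E_\theta[Z_\pm X]=\mathbb E_{\theta\pm\epsilon}[X]$ for every nonnegative measurable function $X$ of $z^{T-1}$. By the AM–GM inequality, and since $u_t^2\in[0,1]$,
$$\frac{Z_++Z_-}2\ \ge\ \prod_{t<T}\sqrt{1-u_t^2}\ \ge\ \prod_{t<T}(1-u_t^2)\ \ge\ 1-\sum_{t<T}u_t^2.\tag{5}$$

**Final bound.** For $\theta'\in I$, let $X_{\theta'}=(EG_{\theta'}(\mu^T,\nu^T)/r_T)^p$, a function of $z^{T-1}$. Every history satisfies
$$1\ \le\ X_\theta+\frac{Z_+X_{\theta+\epsilon}+Z_-X_{\theta-\epsilon}}2+\sum_{t<T}u_t^2.\tag{6}$$
This is clear if $X_\theta\ge1$. Otherwise, (3) gives $EG_\theta+EG_{\theta\pm\epsilon}\ge\frac25\epsilon=2r_T$ at $(\mu^T,\nu^T)$. Both $X_{\theta\pm\epsilon}$ then exceed $1$, and (6) follows from (5).

For $t\ge n$, we use $p\le2$, then (2), then $\theta\in S_n$ to get
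$$\mathbb E_\theta\big[(y^t)^2\big]\le\mathbb E_\theta\big[|y^t|^p\big]\le12^p\,\mathbb E_\theta\big[EG_\theta(\mu^t,\nu^t)^p\big]\le\tfrac14\big(\tfrac35\big)^p\,t^{-\frac p{2+p}}.$$
For $t<n$ we use $(y^t)^2\le1$. Also, $\sum_{t<T}t^{-p/(2+p)}\le\int_0^Ts^{-p/(2+p)}\,ds\le2T^{2/(2+p)}$.

Since $\theta$ and $\theta\pm\epsilon$ lie in $S_n$, taking $\mathbb E_\theta$ in (6) yields
$$1\ \le\ \tfrac14+\tfrac14+n\,T^{-\frac2{2+p}}+\tfrac12\big(\tfrac35\big)^p.$$
This is false for large $T$, because $(3/5)^p<1$. So $S_n$ contains no nonempty open interval. In particular $S_n\ne I$, which already rules out a starting round common to all games.

**Game-dependent starting rounds.** By (2) and (4), $\mathbb E_\theta[EG_\theta(\mu^t,\nu^t)^p\mid\omega]$ is a finite sum of continuous functions of $\theta$, and it lies in $[0,1]$. By dominated convergence, its average over $\omega$ is continuous in $\theta$, so each $S_n$ is closed. Baire's theorem states that a countable union of closed subsets of $\mathbb R$ with empty interior has empty interior. Hence $I\setminus\bigcup_nS_n$ is dense in $I$. $\qquad\blacksquare$
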